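\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\Op}{\Omega_p^\e}
\newcommand{\Os}{\Omega_s^\e}
\newcommand{\Oc}{\mathcal O}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Cc}{\mathcal C}
\newcommand{\fa}{\mathfrak a}
\newcommand{\sF}{\mathsf F}
\newcommand{\sR}{\mathsf R}
\newcommand{\sn}{\mathsf n}
\newcommand{\sk}{\mathsf c}
\newcommand{\Rey}{\mathrm{Re}}
\newcommand{\m}{\mathbf m}
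\newcommand{\dv}{\operatorname{div}}
\newcommand{\oc}{\overset{\rm oc}{\rightharpoonup}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\begin{document}

\title{Quantitative homogenization of an optimal control problem for a Navier--Stokes--Cahn--Hilliard system with subcritical, critical and supercritical free-slip obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a tracking problem for a Navier--Stokes--Cahn--Hilliard system in a three-dimensional Lipschitz domain, perforated with period $\e$ by Lipschitz free-slip obstacles of size $\e^\alpha$. Chakrabortty, Dutta and Mahato proved $\Gamma$-convergence, without a rate, for $\alpha>3$, a $C^{2,1}$ outer boundary and Reynolds numbers $\Rey_\e\to0$. We obtain their conclusions for every $\alpha>1$ and every Lipschitz boundary. The limit contains a Brinkman term if $\alpha=3$, and its velocity vanishes if $\alpha<3$. For $\alpha<3$ the Reynolds numbers are arbitrary. For $\alpha\ge3$ they tend to zero or, if the initial velocities are bounded in $H^1$, to a sufficiently small positive limit. In the last case $\Gamma$-convergence holds on a ball of controls containing all almost optimal ones. We also prove error estimates. Up to the errors caused by the data, states and optimal values lie within $O(\e^{\alpha-1}+\Rey_\e)$ of those of a Stokes--Brinkman--Cahn--Hilliard problem. For $\alpha\ge3$, small Reynolds numbers and $H^1$-bounded initial velocities, keeping the convective term reduces the error to $O(\e^{\alpha-1})$. This order is optimal for the velocity when $\alpha\ge3$.
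\end{abstract}

\section{Introduction}

This paper concerns an optimal control problem (OCP) for a two-phase flow around a periodic array of small obstacles. The flow obeys a three-dimensional Navier--Stokes--Cahn--Hilliard (NSCH) system, and the cost is minimized over controls and weak solutions together. Chakrabortty, Dutta and Mahato \cite[Theorems 4.9 and 4.10]{CDM} identified the $\Gamma$-limit of this problem by compactness. They assume that the obstacles are subcritical, that the outer boundary is of class $C^{2,1}$, and that the Reynolds number tends to zero. We replace compactness by an error estimate which is uniform over bounded sets of controls and over all weak solutions. This removes the first two assumptions, weakens the third, and gives rates.

\step{The state system.}
Let $\Op$ be a bounded Lipschitz domain $\Om\subset\R^3$ from which an $\e$-periodic array of obstacles of size $a_\e=\e^\alpha$, $\alpha>1$, has been removed. In $(0,T)\times\Op$ we consider
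\begin{equation}\label{micro}
\left\{\begin{aligned}
&\partial_tu^\e+\Rey_\e(u^\e\cdot\nabla)u^\e-\dv(2\nu Du^\e)+\nabla p^\e+\lambda\phi^\e\nabla\mu^\e=\theta^\e,\qquad \dv u^\e=0,\\
&\partial_t\phi^\e+u^\e\cdot\nabla\phi^\e-\Delta\mu^\e+G(\phi^\e)=0,\qquad \mu^\e=-\Delta\phi^\e+F'(\phi^\e).
\end{aligned}\right.
\end{equation}
The velocity vanishes on $\partial\Om$. On the obstacles, its normal component and the tangential stress vanish. The normal derivatives of $\phi^\e$ and $\mu^\e$ are zero on the whole boundary. Here $F$ is the quartic double-well potential and $G$ is a monotone Lipschitz source. Two parameters describe the geometry:
\[
\delta_\e=a_\e/\e=\e^{\alpha-1},\qquad \rho_\e=a_\e/\e^3=\e^{\alpha-3}.
\]

\step{The control problem.}
The control is the force $\theta^\e$. The cost is the quadratic functional \eqref{cost}, which tracks $u^\e$ in $L^2$ and $\phi^\e$ in $H^1$. Its infimum is denoted by $\m_\e$. We compare it with the value $\m(\rho,\Rey)$ of an effective problem on $\Om$. There the Cahn--Hilliard equations are unchanged, and the momentum equation is
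\begin{equation}\label{macro}
\partial_tu+\Rey\,(u\cdot\nabla)u-\nu\Delta u+\rho Mu+\nabla p+\lambda\phi\nabla\mu=\theta,\qquad\dv u=0 .
\end{equation}
The matrix $M$ is the free-slip drag of the reference obstacle. For $\rho=\infty$, equation \eqref{macro} is read as $u=0$.

\step{Main results.}
Both $\Om$ and the obstacle are only assumed to be Lipschitz.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item \emph{Error estimates} (Theorems \ref{thm:state} and \ref{thm:value}). For simplicity, let the initial velocities converge in $L^2$ at the rate $\e^{\alpha-1}$, and let the velocity target and the gradient of the phase target belong to $L^2(0,T;L^3)$. Then, for every $\alpha>1$,
\[
|\m_\e-\m(\rho_\e,0)|\le C(\e^{\alpha-1}+\Rey_\e).
\]
If $\alpha\ge3$, the initial velocities are bounded in $H^1$, and $\Rey_\e$ is below a positive threshold independent of $\e$, then
\[
|\m_\e-\m(\rho_\e,\Rey_\e)|\le C\e^{\alpha-1}.
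\]
The states satisfy the same bounds.
\item \emph{$\Gamma$-convergence} (Theorems \ref{thm:gamma} and \ref{thm:ocp}). The limit is the effective problem with $\rho=0$, $1$ or $\infty$, according as $\alpha>3$, $\alpha=3$ or $\alpha<3$. For $\alpha<3$ nothing is required of $\Rey_\e$. For $\alpha\ge3$, either $\Rey_\e\to0$, or the initial velocities are bounded in $H^1$ and $\Rey_\e$ converges and stays below the threshold. In the last case the $\Gamma$-limit is taken on a ball of controls which contains all almost optimal ones. In every case the values converge, and optimal controls converge strongly along subsequences.
\item \emph{Optimality} (Theorem \ref{thm:sharp} and Proposition \ref{prop:example}). For $\alpha\ge3$ the order $\e^{\alpha-1}$ cannot be improved for the velocity. For $\alpha>3$ the limit problem of \cite{CDM}, which has no friction, approximates the value only to order $\e^{\alpha-3}$ in general.
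\end{enumerate}
We do not settle the case of large Reynolds numbers when $\alpha\ge3$.

The proof has two parts. The first is a resolvent estimate for the free-slip Stokes operator, with explicit dependence on the frequency (Proposition \ref{prop:res}). We truncate the correctors at a length adapted to the frequency, and use only interior regularity and Hardy's inequality. The resulting bound is square integrable in the frequency, so the full rate $\delta_\e$ survives for initial data in $L^2$ and forces in $L^1(0,T;L^2)$. The second part is a stability estimate one derivative below the energy norm. Its Gr\"onwall coefficients are controlled by the energy.

\smallskip
The three regimes for the steady equations were found by Allaire, for no-slip obstacles in \cite{Al1} and for slip obstacles in \cite{Al2}. Our truncated exterior correctors follow his construction. Unsteady no-slip flows are treated in \cite{FNN,LY}. Rates for no-slip obstacles are proved in \cite{JLP} for the steady Stokes system, and in \cite{Ho} in an inviscid limit with smooth limit solutions. Operator-norm estimates for the Laplacian with small holes can be found in \cite{KP,AP}. Our treatment of the Neumann Laplacian uses the same two ingredients as \cite{AP}, namely extension and non-concentration near the holes.

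For the NSCH system with no-slip obstacles, Lu, Pan and Wang \cite{LPW} treat $\alpha>3$, and Pan and Wang \cite{PW} obtain the Brinkman term for $\alpha=3$. They allow phase-dependent viscosity and mobility and need no smallness of the Reynolds number. Their results give subsequential convergence of states in smooth domains, which does not provide recovery sequences for a control problem. For the Cahn--Hilliard equation without flow, and holes as large as the period, Chakrabortty \cite{Ch} obtains rates by a negative-norm method. Negative norms are also used for uniqueness in the NSCH system in \cite{GMT}. The variational framework for control--state pairs goes back to \cite{BD,DM}. The model, the notion of convergence and the extension operators are taken from \cite{CDM}.

\smallskip
Sections \ref{sec:not} and \ref{sec:set} fix the notation and the setting, and Section \ref{sec:main} states the results. Section \ref{sec:pre} provides the correctors and the a priori bounds. The linear estimates are proved in Section \ref{sec:lin}, the nonlinear ones in Section \ref{sec:hom}, and the results on the OCPs in Section \ref{sec:ocp}.

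\section{Notation and function spaces}\label{sec:not}

We write $S=(0,T)$, $\Om_T=S\times\Om$ and $Dv=\frac12(\nabla v+\nabla v^\top)$, and abbreviate $L^p(S;Z)$ to $L^pZ$. The letter $X$ stands for $\Om$ or $\Op$, and $H^{-1}(X)$ is the dual of $H^1(X)$. The velocity spaces are
\begin{align*}
V&=\{v\in H^1_0(\Om)^3:\dv v=0\},\\
V_\e&=\{v\in H^1(\Op)^3:\dv v=0,\ v=0\text{ on }\partial\Om,\ v\cdot n=0\text{ on the obstacles}\}.
\end{align*}
They carry the $H^1$ norm, and $H$, $H_\e$ are their closures in $L^2$. A bar denotes extension by zero from $\Op$ to $\Om$. In this way $H_\e$ is a subspace of $L^2(\Om)^3$. We let $P$, $P_\e$ be the orthogonal projections of $L^2(\Om)^3$ onto $H$, $H_\e$.

The symbols $\|\cdot\|_q$, $\|\cdot\|=\|\cdot\|_2$ and $(\cdot,\cdot)$ refer to $\Om$ if their arguments are defined on $\Om$, and to $\Op$ otherwise. For complex functions $(\cdot,\cdot)$ is bilinear. The operator $1-\Delta$ with Neumann conditions on $X$ is denoted by $L_X$, and we put $L=L_\Om$, $L_\e=L_{\Op}$. Finally, $d(x)=\operatorname{dist}(x,\partial\Om)$.

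Constants $C,c>0$ may depend on the fixed data, on $\alpha$, and on a bound $K$ for the controls. They do not depend on $\e$, on $\rho$ or on the Reynolds numbers. In proofs we write $a=a_\e$ and $\delta=\delta_\e$.

\section{Problem setting}\label{sec:set}

\subsection{Domain description}
Let $\Om$ and $\Oc$ be bounded Lipschitz domains in $\R^3$ such that $0\in\Oc$ and $\R^3\setminus\overline\Oc$ is connected. Fix $R$ with $\overline\Oc\subset B_R$. Fix also $y_0\in Y=(0,1)^3$, and let $r_0=\frac14\operatorname{dist}(y_0,\partial Y)$. Unless stated otherwise, $k$ runs over those $k\in\mathbb Z^3$ with $\e(k+\overline Y)\subset\Om$. Put
\[
x_k=\e(k+y_0),\qquad \Os=\bigcup_k(x_k+a_\e\Oc),\qquad\Op=\Om\setminus\overline{\Os},\qquad N=\bigcup_kB_{2Ra_\e}(x_k).
\]
We always take $\e<1$ so small that $2Ra_\e\le r_0\e$.

\subsection{Model assumptions}
Let $\nu,\lambda>0$, $\Rey_\e\ge0$ and $F(s)=\frac14(s^2-1)^2$. Let $G\in C^1(\R)$ satisfy $G(0)=0$ and $0<c_1\le G'\le c_2$. The initial phase is $\phi_0\in H^1(\Om)$, or its restriction to $\Op$. The initial velocities $u_0^\e\in H_\e$ are bounded in $L^2$, and $\overline{u_0^\e}\to u_0\in H$ in $L^2(\Om)^3$. Where we say so, we assume in addition that
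\begin{equation}\label{H1data}
u_0\in V,\qquad u_0^\e\in V_\e,\qquad\sup_\e\|u_0^\e\|_{H^1(\Op)}<\infty .
\end{equation}

\subsection{Weak formulation}
For $\xi\in\R^3$, let $w_\xi$ minimize $\int_{\R^3\setminus\overline\Oc}|Dw|^2$ among solenoidal fields $w\in L^6$ with $\nabla w\in L^2$ and $w\cdot n=\xi\cdot n$ on $\partial\Oc$. The drag matrix is defined by
\begin{equation}\label{drag}
M\xi\cdot\xi'=2\nu\int_{\R^3\setminus\overline\Oc}Dw_\xi:Dw_{\xi'} .
\end{equation}
It is symmetric and positive definite; see Section \ref{ssec:corr}. For $0\le\rho<\infty$ set
\[
\fa_\e(u,z)=2\nu\int_{\Op}Du:Dz,\qquad \fa_\rho(u,z)=\int_\Om(2\nu Du:Dz+\rho Mu\cdot z).
\]
These forms, on $V_\e$ and $V$, define positive self-adjoint operators $A_\e$ in $H_\e$ and $A_\rho$ in $H$. We write
\[
\Sc_\e(v_0,f)(t)=e^{-tA_\e}P_\e v_0+\int_0^te^{-(t-s)A_\e}P_\e f(s)\,ds,
\]
and define $\Sc_\rho$ in the same way with $A_\rho$ and $P$.

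\begin{definition}\label{def:weak}
Let $\theta\in L^2(\Om_T)^3$. A weak solution of the effective system with parameters $(\rho,\Rey)$ is a triple
\[
u\in L^\infty H\cap L^2V\cap W^{1,4/3}(S;V'),\qquad \phi\in L^\infty H^1\cap H^1(S;H^{-1}),\qquad\mu\in L^2H^1
\]
with initial values $u_0,\phi_0$ such that, for a.e.\ $t$ and all $z\in V$, $\psi\in H^1(\Om)$,
\begin{gather}
\langle\partial_tu,z\rangle+\fa_\rho(u,z)=\Rey\,(u\otimes u,\nabla z)+(\theta-\lambda\phi\nabla\mu,z),\label{w1}\\
\langle\partial_t\phi,\psi\rangle+(\nabla\mu-\phi u,\nabla\psi)+(G(\phi),\psi)=0,\label{w2}\\
(\mu,\psi)=(\nabla\phi,\nabla\psi)+(F'(\phi),\psi),\label{w3}\\
\mathcal E(t)+\int_0^t\bigl(\fa_\rho(u,u)+\lambda\|\nabla\mu\|^2+\lambda(G(\phi),\mu)\bigr)\le\mathcal E(0)+\int_0^t(\theta,u).\label{w4}
\end{gather}
Here $\mathcal E=\frac12\|u\|^2+\lambda\mathcal F(\phi)$ and $\mathcal F(\phi)=\int(\frac12|\nabla\phi|^2+F(\phi))$. For $\rho=\infty$ we replace $u$ and $u_0$ by zero and omit \eqref{w1}. Weak solutions of \eqref{micro} are defined in the same way with $\Op$, $V_\e$, $H_\e$, $\fa_\e$, $\Rey_\e$, $u^\e_0$ and $\theta^\e$.
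\end{definition}

\begin{remark}
For \eqref{micro} this is \cite[Definition 3.1]{CDM}. Weak solutions exist for every control by the Faedo--Galerkin method; see \cite{Bo} and \cite[Remark 3.2]{CDM}. The friction term is bounded, symmetric and nonnegative, so it does not affect the construction. At the Galerkin level the source term is handled by
\[
|(G(\phi),\mu)|\le C\|\phi\|\|\nabla\mu\|+C\|\phi\|_1\|F'(\phi)\|_1\le\tfrac12\|\nabla\mu\|^2+C(1+\mathcal F(\phi)).
\]
For $\Rey=0$, condition \eqref{w4} follows from the other requirements, as noted after Lemma \ref{lem:apriori}. Thus $(\rho,\Rey)=(0,0)$ gives exactly the limit system of \cite{CDM}.
\end{remark}

\section{The control problems and main results}\label{sec:main}

\subsection{The microscopic and the effective control problem}
Fix $\beta>0$, $u_d\in L^2(\Om_T)^3$ and $\phi_d\in L^2(S;H^1(\Om))$. Let $\Ac^\e$ be the set of quadruples $\Xi^\e=(\theta^\e,u^\e,\phi^\e,\mu^\e)$ formed by a control $\theta^\e\in L^2(S\times\Op)^3$ and a weak solution of \eqref{micro}. Put
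\begin{equation}\label{cost}
J^\e(\Xi^\e)=\tfrac12\|u^\e-u_d\|^2_{L^2(S\times\Op)}+\tfrac12\|\phi^\e-\phi_d\|^2_{L^2(S;H^1(\Op))}+\tfrac\beta2\|\theta^\e\|^2_{L^2(S\times\Op)},\qquad\m_\e=\inf_{\Ac^\e}J^\e .
\end{equation}
The same formulas on $\Om$, with the effective system, define $\Ac(\rho,\Rey)$, $J$ and $\m(\rho,\Rey)$.

By Lemma \ref{lem:apriori}, all quadruples with zero control have cost at most a constant $C_0$, whatever $\e$, $\rho$ and the Reynolds numbers are. Hence, in each of these problems, a quadruple whose cost is within $1$ of the infimum has a control of norm at most
\[
K_0=\bigl(2(C_0+1)/\beta\bigr)^{1/2}.
\]

\subsection{Homogenization of the state system}
For $K\ge K_0$ we distinguish three situations. The threshold $\Rey_*(K)$ is provided by Theorem \ref{thm:state}.
\begin{enumerate}[label=(\Alph*),itemsep=1pt]
\item $\alpha>1$, $0\le\rho<\infty$, $\Rey=0$, and $\Rey_\e$ is arbitrary.
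\item $\alpha\ge3$, $0\le\rho\le1$, \eqref{H1data} holds, and $0\le\Rey,\Rey_\e\le\Rey_*(K)$.
\item $1<\alpha<3$, $\rho=\infty$, and $\Rey_\e$ is arbitrary.
\end{enumerate}
The distance between a microscopic and an effective state is
\[
\mathsf d_\e=\|u^\e-u\|_{L^2(S\times\Op)}+\|\phi^\e-\phi\|_{L^2(S;H^1(\Op))}+\|\mu^\e-\mu\|_{L^2(S\times\Op)} .
\]

\begin{theorem}[Error estimate for the states]\label{thm:state}
For every $K\ge K_0$ there are $\Rey_*(K)\in(0,1]$ and $C$, independent of $\e$, with the following property. Let $(\theta^\e,u^\e,\phi^\e,\mu^\e)\in\Ac^\e$ and $(\theta,u,\phi,\mu)\in\Ac(\rho,\Rey)$ have controls of norm at most $K$. In cases \textup{(A)} and \textup{(B)},
\begin{equation}\label{stateAB}
\mathsf d_\e\le C\Bigl(\delta_\e+|\rho_\e-\rho|+|\Rey_\e-\Rey|+\bigl\|\Sc_\rho\bigl(\overline{u_0^\e}-u_0,\overline{\theta^\e}-\theta\bigr)\bigr\|_{L^2(\Om_T)}\Bigr).
\end{equation}
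In case \textup{(C)}, $\mathsf d_\e\le C(\delta_\e+\rho_\e^{-1/2})$.
\end{theorem}

\begin{theorem}[Optimality of the rate]\label{thm:sharp}
Let $\alpha\ge3$, $u_0\ne0$, $\|\theta\|_{L^2(\Om_T)}\le K$ and $\theta^\e=\theta|_{S\times\Op}$. For each $\e$ take states as in case \textup{(A)} or \textup{(B)}, with $\rho=\rho_\e$ and with $\Rey$ possibly depending on $\e$. If $|\Rey_\e-\Rey|+\|\overline{u_0^\e}-u_0\|=O(\delta_\e)$, then for small $\e$
\[
c\,\e^{\alpha-1}\le\|u^\e-u\|_{L^2(S\times\Op)}\le C\e^{\alpha-1}.
\]
\end{theorem}

Such initial data exist. If $\alpha\ge3$ and $u_0\in D(A_0)$, then
\begin{equation}\label{prepared}
u_0^\e=A_\e^{-1}P_\e A_{\rho_\e}u_0
\end{equation}
satisfies \eqref{H1data}, and $\|\overline{u_0^\e}-u_0\|\le C\delta_\e$ by Proposition \ref{prop:res}.

\subsection{Error estimates for the control problem}
The part of the targets covered by the obstacles contributes the constant
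\[
t_\e=\tfrac12\|u_d\|^2_{L^2(S\times\Os)}+\tfrac12\|\phi_d\|^2_{L^2(S;H^1(\Os))}.
\]
It tends to zero. By H\"older's inequality it is $O(\delta_\e)$ if $u_d,\nabla\phi_d\in L^2L^3$. Let
\[
\mathsf e_\e=\begin{cases}\delta_\e+|\rho_\e-\rho|+|\Rey_\e-\Rey|+\|\overline{u_0^\e}-u_0\|&\text{in cases (A) and (B)},\\ \delta_\e+\rho_\e^{-1/2}&\text{in case (C)}.\end{cases}
\]

\begin{theorem}[Error estimate for the values]\label{thm:value}
In each of the cases \textup{(A)}, \textup{(B)}, \textup{(C)},
\[
|\m_\e+t_\e-\m(\rho,\Rey)|\le C\mathsf e_\e .
\]
If $\theta$ is an optimal control of the effective problem, then every $\Xi^\e\in\Ac^\e$ with control $\theta|_{S\times\Op}$ satisfies $J^\e(\Xi^\e)\le\m_\e+C\mathsf e_\e$.
\end{theorem}

Thus an optimal effective control is almost optimal whichever microscopic weak solution is realized. The next example shows the effect of the friction term.

\begin{proposition}\label{prop:example}
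Let $\Oc$ be a ball centred at $0$, and let $\phi_0=\phi_d=0$, $u_d=0$ and $\Rey_\e=O(\delta_\e)$. Let $u_0$ be an eigenfunction of $A_0$, and define $u_0^\e$ by \eqref{prepared}. If $\alpha>3$, then $\m_\e-\m(0,0)=-(c+o(1))\,\e^{\alpha-3}$ for some $c>0$. If $\alpha=3$, then $\lim\m_\e<\m(0,0)$.
\end{proposition}

\subsection{\texorpdfstring{$\Gamma$}{Gamma}-convergence and homogenization of the control problem}
As in \cite[Definition 4.8]{CDM}, we write $\Xi^\e\oc\Xi$ if
\begin{itemize}[itemsep=1pt]
\item $\overline{u^\e}\to u$ and $\overline{\nabla\phi^\e}\to\nabla\phi$ in $L^2(\Om_T)$, and $\overline{\phi^\e}\to\phi$ in $C([0,T];L^2(\Om))$;
\item the zero extensions of $\theta^\e,\nabla u^\e,\mu^\e,\nabla\mu^\e$ converge weakly in $L^2(\Om_T)$ to $\theta,\nabla u,\mu,\nabla\mu$.
\end{itemize}
Let $\rho_0=\lim\rho_\e\in\{0,1,\infty\}$, and assume one of the following.
\begin{enumerate}[label=(H\arabic*),itemsep=1pt]
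\item $\alpha\ge3$ and $\Rey_\e\to\Rey_0=0$.
\item $\alpha\ge3$, \eqref{H1data} holds, $\Rey_\e\le\Rey_*(K)$ for a fixed $K\ge K_0$, and $\Rey_\e\to\Rey_0$.
\item $1<\alpha<3$. Here the value of $\Rey_0$ is irrelevant.
\end{enumerate}
Put $\Ac=\Ac(\rho_0,\Rey_0)$ and $\m=\m(\rho_0,\Rey_0)$. Extend $J^\e$ and $J$ by $+\infty$ outside $\Ac^\e$ and $\Ac$.

\begin{theorem}[Sequential $\Gamma$-convergence]\label{thm:gamma}
Assume \textup{(H1)}, \textup{(H2)} or \textup{(H3)}. Under \textup{(H2)}, consider only quadruples whose controls have norm at most $K$. Then the following hold as $\e\to0$.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=1pt]
\item Every sequence with bounded $J^\e(\Xi^\e)$ has a subsequence with $\Xi^\e\oc\Xi\in\Ac$.
\item If $\Xi^\e\oc\Xi$, then $J(\Xi)\le\liminf J^\e(\Xi^\e)$.
\item If $\Xi\in\Ac$ has control $\theta$, then any $\Xi^\e\in\Ac^\e$ with controls $\theta|_{S\times\Op}$ satisfy $\Xi^\e\oc\Xi$ and $J^\e(\Xi^\e)\to J(\Xi)$.
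\end{enumerate}
\end{theorem}

\begin{theorem}[Homogenization of the OCP]\label{thm:ocp}
Assume \textup{(H1)}, \textup{(H2)} or \textup{(H3)}. Then $\m_\e\to\m$, and $\m$ is attained. Every sequence $\Xi^\e\in\Ac^\e$ with $J^\e(\Xi^\e)-\m_\e\to0$ has a subsequence that converges in the sense $\oc$. Each such limit minimizes $J$, and along the subsequence $\overline{\theta^\e}$ converges strongly in $L^2(\Om_T)^3$.
\end{theorem}

Theorems 4.9 and 4.10 of \cite{CDM} are the case of (H1) with $\alpha>3$ and $\partial\Om\in C^{2,1}$. Uniqueness for the limit system is not used here. It is a consequence of Theorem \ref{thm:gamma}(iii), for the controls considered there.

\section{Preliminary results and a priori estimates}\label{sec:pre}

\subsection{Extension results and uniform inequalities}
There are linear extension operators $E:H^1(\Op)\to H^1(\Om)$ and $V_\e\ni v\mapsto\tilde v\in V$ with
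\begin{equation}\label{ext}
\|Ew\|_{H^1(\Os)}\le C\|w\|_{H^1(N\cap\Op)},\qquad\|\nabla\tilde v\|\le C\|Dv\|,\qquad\|\tilde v\|\le C(\|v\|+a\|\nabla v\|).
\end{equation}
We recall the construction from \cite[Section 5.1]{CDM}, which works for all $\alpha>1$. Rescale a fixed extension operator from $B_{2R}\setminus\overline\Oc$ to $B_R$ that reproduces constants or, for vector fields, rigid motions. Apply the Poincar\'e or Korn inequality on the reference set, and Korn's inequality in $H_0^1(\Om)$. For $v\in V_\e$ the divergence of the extension has mean zero on each obstacle, so it can be removed there by a Bogovski\u\i\ operator.

In particular, the Sobolev inequality on $\Op$ and Korn's inequality on $V_\e$ hold uniformly in $\e$. For $2Ra\le\ell\le r_0\e$, let $N_\ell=\bigcup_kB_{2\ell}(x_k)$. The H\"older and Sobolev inequalities on each ball give
\begin{equation}\label{small}
\|w\|_{L^2(N)}\le C\frac a\ell\bigl(\|w\|_{L^2(N_\ell)}+\ell\|\nabla w\|_{L^2(N_\ell)}\bigr),\qquad\text{so that}\qquad\|w\|_{L^2(N)}\le C\delta\|w\|_{H^1(\Om)} .
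\end{equation}
We also use Hardy's inequality $\|w/d\|\le C\|\nabla w\|$ for $w\in H^1_0(\Om)$. The next lemma takes the place of boundary regularity for the phase.

\begin{lemma}\label{lem:agmon}
For $y\in D(L_X)$ and $w\in H^1(X)$,
\[
\|y\|_\infty^2\le C\|y\|_{H^1}\|L_Xy\|,\qquad\|w\nabla y\|\le C\|L_Xy\|\,\|w\|_{H^1}.
\]
\end{lemma}
\begin{proof}
Let $h=L_Xy$, and let $X_s=\{y>s\}$ for $s>0$. Testing with $(y-s)_+$ gives $\|(y-s)_+\|_6\le C\|h\||X_s|^{1/3}$. Hence $|X_{s'}|\le(C\|h\|/(s'-s))^6|X_s|^2$ for $s'>s$. Stampacchia's iteration \cite{St} yields
\[
y\le s+C\|h\||X_s|^{1/6}\le s+C\|h\|\|y\|_6/s .
\]
Optimizing in $s$, and doing the same for $-y$, proves the first bound. For bounded $w$, testing with $yw^2$ gives
\[
\|w\nabla y\|^2\le2\|h\|\|y\|_\infty\|w\|_4^2+4\|y\|_\infty^2\|\nabla w\|^2 .
\]
The second bound follows, for general $w$ by truncation.
\end{proof}

\subsection{Solenoidal correctors}\label{ssec:corr}
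On a bounded Lipschitz domain, the Bogovski\u\i\ operator $\mathcal B$ is a right inverse of the divergence. On functions of mean zero it is bounded from $W_0^{j,q}$ to $W_0^{j+1,q}$, $1<q<\infty$, and it preserves $C_c^\infty$ \cite[Section III.3]{Ga}. Let $w$ be solenoidal on the shell $\{r<|x|<2r\}$, with zero flux through spheres. Set
\[
\Cc_rw=\chi_rw-\mathcal B(\nabla\chi_r\cdot w),
\]
where $\mathcal B$ acts on the shell and $\chi_r\in C_c^\infty(B_{2r})$ is a rescaled fixed cutoff, equal to $1$ near $\overline B_r$. This field is solenoidal, equals $w$ for $|x|<r$, and is supported in $B_{2r}$. The operator $\Cc_r$ satisfies scale-invariant Sobolev bounds.

The extension used for \eqref{ext} and Korn's inequality in $\R^3$ give $\|w\|_6+\|\nabla w\|\le C\|Dw\|$ on the exterior domain. Thus $w_\xi$ exists, is unique, and is linear in $\xi$. If $M\xi\cdot\xi=0$, then $w_\xi=0$, so $\xi\cdot n=0$ on $\partial\Oc$. Then $|\Oc||\xi|^2=\int_{\partial\Oc}(\xi\cdot y)(\xi\cdot n)=0$. Hence $M$ is positive definite.

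The field $w_\xi$ has zero flux and solves $\nu\Delta w_\xi=\nabla q_\xi$ outside $\overline\Oc$. With the pressure normalized at infinity, the decay estimates for exterior Stokes flows of finite energy \cite[Section V.3]{Ga} read
\begin{equation}\label{decay}
|\nabla^jw_\xi(y)|+|y||\nabla^jq_\xi(y)|\le C_j|\xi||y|^{-1-j},\qquad|y|\ge2R,\quad j\ge0 .
\end{equation}

\begin{lemma}\label{lem:corr}
Let $2Ra\le\ell\le r_0\e$, $Z=B_{2\ell}\setminus a\overline\Oc$ and $W_\xi=\Cc_\ell(w_\xi(\cdot/a))$. Then, with norms on $Z$,
\begin{equation}\label{Wbounds}
\|W_\xi\|^2\le Ca^2\ell|\xi|^2,\qquad\|\nabla W_\xi\|^2+\|W_\xi\|_6^2\le Ca|\xi|^2 .
\end{equation}
There is a smooth matrix field $\sF$, supported in $\{\ell<|x|<2\ell\}$, such that
\begin{equation}\label{Fid}
2\nu\int_ZDW_\xi:Dv=-\int_Z\sF\xi\cdot v
\end{equation}
for all solenoidal $v\in H^1(Z)^3$ tangent to $a\partial\Oc$, and
\begin{equation}\label{moments}
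|\sF|\le Ca\ell^{-3},\qquad\int\sF=aM,\qquad\Bigl|\int x_j\sF\Bigr|\le Ca^2\quad(j=1,2,3).
\end{equation}
\end{lemma}
\begin{proof}
The bounds \eqref{Wbounds} follow from \eqref{decay} by scaling. Put $\sF\xi=\nu\Delta W_\xi-\nabla\pi_\xi$ with $\pi_\xi=\chi_\ell a^{-1}q_\xi(\cdot/a)$. This field is supported in the shell, and $|\sF|\le Ca\ell^{-3}$ by \eqref{decay}. Now add to $\pi_\xi$ a multiple, of size $O(a\ell^{-2}|\xi|)$, of a rescaled bump function supported in the shell, chosen so that $\int\sF\xi\cdot x=0$. The bound on $\sF$ is preserved.

For \eqref{Fid}, split $v=v_1+v_2$ with $v_1=\Cc_{Ra}v$. Both sides vanish for $v_1$, by the Euler--Lagrange equation of $w_\xi$ and the support of $\sF$. The field $v_2$ vanishes near the obstacle, so for $v_2$ the identity is an integration by parts.

Take $v=\xi'-\Cc_{Ra}\xi'$ in \eqref{Fid}. After rescaling,
\[
\int\sF\xi\cdot\xi'=2\nu a\int_{\R^3\setminus\overline\Oc} Dw_\xi:D(\Cc_R\xi')=aM\xi\cdot\xi',
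\]
because $\Cc_R\xi'-w_{\xi'}$ is an admissible variation. Next take $v=\Lambda x-\Cc_{Ra}(\Lambda x)$ with a traceless matrix $\Lambda$. The term $\int_ZDW_\xi:\Lambda$ is an integral over $a\partial\Oc$, hence $O(a^2)$. The other term is $O(a^{1/2}a^{3/2})$ by \eqref{Wbounds}. Together with $\int\sF\xi\cdot x=0$, this bounds all first moments.
\end{proof}

We write $\sF_k=\sF(\cdot-x_k)$. A first consequence of the lemma is
\begin{equation}\label{poinc}
\rho_\e\|v\|^2\le C\|\nabla v\|^2\qquad\text{for }v\in V_\e .
\end{equation}
Indeed, take $\ell=r_0\e$, and let $\xi$ be the mean of $\tilde v$ on the cell $Y_k=\e(k+Y)$. Lemma \ref{lem:corr} and Poincar\'e's inequality give
\[
aM\xi\cdot\xi=\int\sF_k\xi\cdot v-\int\sF_k\xi\cdot(\tilde v-\xi)\le Ca^{1/2}|\xi|\|\nabla\tilde v\|_{L^2(Y_k)} .
\]
Since $\rho_\e\e^2\le1$, this implies $\rho_\e\|\tilde v\|_{L^2(Y_k)}^2\le C\|\nabla\tilde v\|^2_{L^2(Y_k)}$. The part of $\Om$ outside the cells lies in $\{d<2\e\}$, where Hardy's inequality applies.

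\subsection{A priori estimates}
In this subsection $(u,\phi,\mu)$ is a microscopic or an effective weak solution on $X$, with a control $\theta$ of norm at most $K$. We write $\fa$, $A$, $\Sc$, $V_X$, $\Rey$ for the corresponding objects, and put $f_0=\theta-\lambda\phi\nabla\mu$.

\begin{lemma}\label{lem:apriori}
The following norms are at most $C$:
\begin{gather*}
\|u\|_{L^\infty L^2},\quad\|u\|_{L^2H^1},\quad\|u\|_{L^4L^3},\quad\|\phi\|_{L^\infty H^1},\quad\|\partial_t\phi\|_{L^2H^{-1}},\quad\|\mu\|_{L^2H^1},\\
\|L_X\phi\|_{L^4L^2},\quad\|\phi\|_{L^8L^\infty},\quad\|F'(\phi)\|_{L^2H^1},\quad\|f_0\|_{L^{3/2}L^2},\quad\|f_0\|_{L^2L^{3/2}} .
\end{gather*}
Moreover, for a.e.\ $t$,
\begin{equation}\label{kinetic}
\tfrac12\|u(t)\|^2+\int_0^t\fa(u,u)\le\tfrac12\|u(0)\|^2+\int_0^t(f_0,u).
\end{equation}
\end{lemma}
\begin{proof}
As in \cite{CDM}, testing \eqref{w3} with $G(\phi)$ gives $(G(\phi),\mu)\ge\int G(\phi)F'(\phi)\ge-C$. Thus \eqref{w4} bounds $u$, $\phi$ and $\nabla\mu$. The rest of the first line follows by interpolation, from \eqref{w3} with $\psi=\mu$, and from \eqref{w2}.

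For a.e.\ $t$ we have $L_X\phi=\mu+\phi-F'(\phi)\in L^2$. By Lemma \ref{lem:agmon}, $\phi(t)$ is bounded, so $F'(\phi)$ and $\Delta\phi$ lie in $H^1$. Since $F''\ge-1$,
\begin{equation}\label{lap}
\|\Delta\phi\|^2=(\nabla\phi,\nabla\mu-F''(\phi)\nabla\phi)\le(\nabla\phi,\nabla\mu)+\|\nabla\phi\|^2 .
\end{equation}
This bounds $L_X\phi$ in $L^4L^2$. Lemma \ref{lem:agmon} and H\"older's inequality give the remaining bounds.

Let $\phi_n$ be the spectral projections of $\phi$ with respect to $L_X$. Then $\phi_n(t)\to\phi(t)$ in $H^1$ and $\partial_t\phi_n\to\partial_t\phi$ in $L^2H^{-1}$. By Lemma \ref{lem:agmon}, $-\Delta\phi_n+F'(\phi_n)$ is bounded in $L^2H^1$, so it converges weakly to $\mu$. The chain rule therefore passes to the limit:
\[
\mathcal F(\phi(t))-\mathcal F(\phi_0)=\int_0^t\langle\partial_t\phi,\mu\rangle=\int_0^t\bigl((\phi u,\nabla\mu)-\|\nabla\mu\|^2-(G(\phi),\mu)\bigr).
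\]
In view of this identity, \eqref{w4} is equivalent to \eqref{kinetic}.
\end{proof}

The last identity uses only that the norms in Definition \ref{def:weak} are finite. If $\Rey=0$, then $\partial_tu\in L^2V_X'$, so \eqref{kinetic} and \eqref{w4} hold automatically, with equality.

In case (B) we need two known results. The first is the inequality of Brown and Shen \cite{BS} for bounded Lipschitz domains in $\R^3$:
\begin{equation}\label{BS}
\|y\|_\infty^2\le C\|\nabla y\|\,\|A_0y\|,\qquad y\in D(A_0).
\end{equation}
It is enough to know this for domains with connected boundary. Indeed, let $\chi$ be a cutoff supported in a boundary cylinder or an interior ball. On the corresponding piece of $\Om$, the field $\chi y-\mathcal B(\nabla\chi\cdot y)$ solves a Stokes problem whose force is bounded by $C\|A_0y\|$ in $L^2$, while $\|\mathcal B(\nabla\chi\cdot y)\|_{H^2}\le C\|\nabla y\|$. For $\rho\le1$ we may replace $A_0$ by $A_\rho$ in \eqref{BS}.

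The second result is de Simon's theorem \cite{dS}. For a nonnegative self-adjoint operator $A$ it gives $\|A\Sc(0,h)\|_{L^pL^2}\le C_p\|h\|_{L^pL^2}$ for $1<p<\infty$, with $C_p$ depending only on $p$.

\begin{lemma}\label{lem:reg}
Assume \eqref{H1data} and $\rho\le1$. Let $\mathcal Z=L^6V_\e$ if $X=\Op$, and $\mathcal Z=L^6V\cap L^2L^\infty$ if $X=\Om$. Then
\begin{equation}\label{maxreg}
\|\Sc(v_0,h)\|_{\mathcal Z}+\|A\Sc(v_0,h)\|_{L^{3/2}L^2}\le C\bigl(\|v_0\|_{V_X}+\|h\|_{L^{3/2}L^2}\bigr).
\end{equation}
There is $\Rey_1(K)\in(0,1]$, independent of $\e$, such that every weak solution with $\Rey\le\Rey_1(K)$ satisfies $\|u\|_{\mathcal Z}\le C$.
\end{lemma}
\begin{proof}
We follow Fujita--Kato \cite{FK} and Serrin \cite{Se}. The spectral theorem, the inequality $\|w\|_3^2\le C\|w\|\|w\|_{V_X}$ and duality give
\begin{equation}\label{smooth}
\|e^{-tA}\|_{L^2\to V_X}\le Ct^{-1/2},\qquad\|e^{-tA}\|_{V_X'\to L^3}+\|e^{-tA}\|_{L^{3/2}\to V_X}\le Ct^{-3/4}.
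\end{equation}
On $\Om$, \eqref{BS} also gives $\|e^{-tA}\|_{L^2\to L^\infty}\le Ct^{-3/4}$ and $\|e^{-tA}\|_{V\to L^\infty}\le Ct^{-1/4}$. Convolution with $t^{-1/2}$ maps $L^{3/2}(S)$ to $L^6(S)$, by the Hardy--Littlewood--Sobolev inequality. Convolution with $t^{-3/4}\in L^{6/5}(S)$ maps $L^{3/2}(S)$ to $L^2(S)$ and $L^3(S)$ to $L^6(S)$. With de Simon's theorem and $\|Ae^{-tA}v_0\|\le Ct^{-1/2}\|v_0\|_{V_X}$, this proves \eqref{maxreg}.

For $w,w'\in\mathcal Z$, the product $(w\cdot\nabla)w'$ lies in $L^3L^{3/2}$, and also in $L^{3/2}L^2$ if $X=\Om$. Hence $(w,w')\mapsto\Sc(0,(w\cdot\nabla)w')$ is a bounded bilinear map on $\mathcal Z$, uniformly in $\e$. Regard $f_0$ as given. For small $\Rey$, the contraction principle yields a solution of
\[
w=\Sc\bigl(u(0),f_0-\Rey\,(w\cdot\nabla)w\bigr),\qquad\|w\|_{\mathcal Z}\le C .
\]
Since $w\in L^4V_X$ and $\partial_tw\in L^2V_X'$, the field $w$ satisfies the energy equality, and each of $u,w$ is a test function in the equation of the other. Combining these identities with \eqref{kinetic} gives
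\[
\tfrac12\|(u-w)(t)\|^2+\int_0^t\fa(u-w,u-w)\le C\int_0^t\|\nabla w\|\|u-w\|^{1/2}\|u-w\|_{V_X}^{3/2}.
\]
By Young's and Gr\"onwall's inequalities, $u=w$.
\end{proof}

\section{Linear estimates in the perforated domain}\label{sec:lin}

\subsection{The Stokes operator}
In this subsection $\rho=\rho_\e$. For $\tau\in\R$ put $\sigma=1+\rho+|\tau|$, and consider the following operators on $L^2(\Om)^3$:
\[
\sR_\e(\tau)=(i\tau+A_\e)^{-1}P_\e,\qquad\sR(\tau)=(i\tau+A_\rho)^{-1}P .
\]

\begin{proposition}\label{prop:res}
For every $\alpha>1$ and $\tau\in\R$,
\begin{equation}\label{res}
\|\sR_\e(\tau)-\sR(\tau)\|_{L^2(\Om)\to L^2(\Om)}\le C\min\Bigl\{\frac1\sigma,\ \frac{\delta_\e}\sigma+\frac{a_\e}{\sqrt\sigma}\Bigr\}.
\end{equation}
If $\alpha\ge3$, then also $\|\sR_\e(0)-\sR(0)\|_{L^2(\Om)\to L^6(\Op)}\le C\delta_\e^{1/2}$.
\end{proposition}
\begin{proof}
Put $\|v\|_\sigma=\|\nabla v\|+\sigma^{1/2}\|v\|$. By Korn's inequality and \eqref{poinc}, the sesquilinear forms of $i\tau+A_\e$ and $i\tau+A_\rho$ have modulus at least $c\|v\|_\sigma^2$ on the diagonal. Let $\|f\|,\|h\|\le1$, and set
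\[
u=\sR(\tau)f,\qquad y=\sR(\tau)h,\qquad z=\sR_\e(\tau)h\in V_\e .
\]
These three fields have $\|\cdot\|_\sigma$-norm at most $C\sigma^{-1/2}$, which gives the bound $C/\sigma$ in \eqref{res}. Let
\[
\ell=\min\{r_0\e,\sigma^{-1/2}\},\qquad\eta=a/\ell .
\]
If $\ell<2Ra$, then $1/\sigma\le Ca/\sqrt\sigma$ and we are done. Otherwise it suffices to prove the bound $C\eta/\sigma$.

\step{Step 1: Interior regularity.}
The field $u$ solves a Stokes system with force $g=f-i\tau u-\rho Mu$, and $\|g\|\le C$. On concentric balls in $\Om$ we have the standard interior estimate
\[
\|\nabla^2u\|_{L^2(B_r)}\le C\bigl(\|g\|_{L^2(B_{2r})}+r^{-1}\|\nabla u\|_{L^2(B_{2r})}\bigr).
\]
Let $\omega=\min\{d,\sigma^{-1/2}\}$. Sum the interior estimate over a cover by balls $B_{\omega(x)/4}(x)$ whose doubles have bounded overlap, and use Hardy's inequality. This gives
\begin{equation}\label{weighted}
\|u/\omega\|+\|\nabla u\|+\|\omega\nabla^2u\|\le C\sigma^{-1/2}.
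\end{equation}
On each ball $B^k=B_{2\ell}(x_k)$ we have $\omega\ge\ell$ and $\max\omega\le5\min\omega$. Let $u_k$ be the mean of $u$ on $B_{2Ra}(x_k)$. The embedding $H^2\subset L^\infty$, rescaled to $B^k$, and \eqref{small} yield
\begin{equation}\label{local}
\sum_k\ell^3|u_k|^2\le\frac C{\sigma^2},\qquad\sum_k\|u-u_k\|^2_{L^2(B^k)}\le\frac{C\ell^2}\sigma,\qquad\|\nabla u\|_{L^2(N)}\le\frac{C\eta}{\sqrt\sigma}.
\end{equation}
Every estimate proved for $u$ also holds for $y$.

\step{Step 2: An admissible approximation of $u$.}
Let $c_k=\Cc_{Ra}(u-u_k)$, with the cutoff centred at $x_k$. By Poincar\'e's inequality, $\|\nabla c_k\|+a^{-1}\|c_k\|\le C\|\nabla u\|_{L^2(B_{2Ra}(x_k))}$. On $\Op$ define
\[
u^\sharp=u-\sum_k\bigl(c_k+W_{u_k}(\cdot-x_k)\bigr).
\]
Near the $k$th obstacle this field equals $u_k-w_{u_k}((\cdot-x_k)/a)$, so $u^\sharp\in V_\e$. By \eqref{ext}, \eqref{small}, \eqref{Wbounds} and \eqref{local},
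\begin{equation}\label{sharpL2}
\|\overline{u^\sharp}-u\|\le C\eta/\sigma,\qquad\|\tilde v-\overline v\|\le C\eta\sigma^{-1/2}\|v\|_\sigma\quad\text{for }v\in V_\e .
\end{equation}
For $v\in V_\e$ and $w\in L^2(\Om)^3$ put
\[
\mathcal L_u(v)=(f,v)-i\tau(u^\sharp,v)-\fa_\e(u^\sharp,v),\qquad Q(u,w)=\sum_k\int\sF_ku_k\cdot w-\rho(Mu,w).
\]
The identities $2\nu(Du,D\tilde v)=(g,\tilde v)$ and \eqref{Fid} give
\[
\mathcal L_u(v)+Q(u,\overline v)=2\nu\int_{\Os}Du:D\tilde v-(g,\tilde v-\overline v)+\sum_k\fa_\e(c_k,v)+i\tau(u-u^\sharp,v).
\]
Hence, by \eqref{local}, \eqref{sharpL2} and \eqref{moments},
\begin{equation}\label{consist}
|\mathcal L_u(v)+Q(u,\overline v)|\le C\eta\sigma^{-1/2}\|v\|_\sigma,\qquad|Q(u,w)|\le Ca\ell^{-3}\sigma^{-1}\|w\| .
\end{equation}
The resolvents are symmetric for the bilinear pairing. Testing the equation of $z$ with $u^\sharp$, we find $((\sR_\e-\sR)f,h)=\mathcal L_u(z)+(\overline{u^\sharp}-u,h)$. It therefore remains to show that
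\begin{equation}\label{goal}
|Q(u,\overline z)|\le C\eta/\sigma .
\end{equation}
If $\ell=\sigma^{-1/2}$, this follows from the second bound in \eqref{consist}. From now on $\ell=r_0\e$. Then $\eta$ is comparable to $\delta=\rho\e^2$, and we have $|\sF|\le C\rho$ and $\e\sqrt\sigma\le C$.

\step{Step 3: A first-order bound.}
Write $Q=Q_1+Q_2$, where
\[
Q_1(u,w)=\sum_k\int\sF_k(u_k-u)\cdot w,\qquad Q_2(u,w)=\int_\Om\Bigl(\sum_k\sF_k-\rho M\Bigr)u\cdot w .
\]
By \eqref{local}, $|Q_1(u,w)|\le C\rho\e\sigma^{-1/2}\|w\|$. By Hardy's inequality, the part of $Q_2$ over any subset of $\{d<8\e\}$ has the same bound. On each cell the coefficient in $Q_2$ has mean zero, so the cells contribute at most $C\rho\e\|\nabla(u\otimes w)\|_1$. Taking $w=\tilde v$, and using \eqref{sharpL2} and $\eta\sigma^{-1/2}\le C\rho\e/\sigma$, we obtain
\begin{equation}\label{first}
|Q(u,\overline v)|+|\mathcal L_u(v)|\le C\rho\e\sigma^{-1}\|v\|_\sigma\qquad\text{for }v\in V_\e .
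\end{equation}
The field $s=z-y^\sharp$ satisfies $\fa_\e(s,v)+i\tau(s,v)=\mathcal L_y(v)$, so $\|s\|_\sigma\le C\rho\e/\sigma$. Since $\rho\le\sigma$, the bounds \eqref{first}, \eqref{consist} and \eqref{sharpL2} give
\[
|Q(u,\overline z-y)|\le|Q(u,\overline s)|+|Q(u,\overline{y^\sharp}-y)|\le C\frac{\rho^2\e^2+\rho\delta}{\sigma^2}\le C\frac\delta\sigma .
\]

\step{Step 4: A second-order bound for $Q(u,y)$.}
Choose a smooth cutoff $\vartheta$, equal to $0$ on $\{d\le2\e\}$ and to $1$ on $\{d\ge8\e\}$, with $|\nabla^j\vartheta|\le Cd^{-j}$ for $j\le2$. Put $y'=\vartheta y$. Then $y'$ satisfies \eqref{weighted}, and $\|y-y'\|\le C\e\sigma^{-1/2}$. The first two bounds in Step 3 give $|Q(u,y-y')|\le C\delta/\sigma$.

On the support of $y'$, the coefficient in $Q_2$ agrees with an $\e$-periodic function of mean zero and size $C\rho$. This function equals $\Delta\Psi$ for a periodic $\Psi$ with $|\Psi|\le C\rho\e^2$. Integrating by parts twice and using \eqref{weighted},
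\[
|Q_2(u,y')|\le C\delta\|\Delta(u\otimes y')\|_1\le C\delta/\sigma .
\]
For $Q_1$, let $\Lambda_k$ and $y'_k$ be the means of $\nabla u$ and $y'$ on $B^k$. Write $u-u_k=\Lambda_k(x-x_k)+r_k$. The function $r_k$ has mean zero on $B_{2Ra}(x_k)$, and $\nabla r_k$ has mean zero on $B^k$. Thus $H^2\subset L^\infty$ gives $\|r_k\|_{L^2(B^k)}\le C\e^2\|\nabla^2u\|_{L^2(B^k)}$. In the term containing $\Lambda_k$, split $y'=(y'-y'_k)+y'_k$, and use the first moments in \eqref{moments} for the constant part. This yields
\[
|Q_1(u,y')|\le C\delta\|\omega\nabla^2u\|\|y'/\omega\|+C\delta\|\nabla u\|\|\nabla y'\|+Ca\rho\|\nabla u\|\|y'\|\le C\delta/\sigma,
\]
where we used $a\rho\sigma^{-3/2}\le a\sigma^{-1/2}\le C\delta/\sigma$. This proves \eqref{goal}, and hence \eqref{res}.

\step{Step 5: The $L^6$ bound.}
Let $\tau=0$ and $\rho\le1$, so that $\ell=r_0\e$. We have $z-y=s+(y^\sharp-y)$, and $\|s\|_6\le C\rho\e\le C\delta^{1/2}$. In $y^\sharp-y$, the sum of the terms $c_k$ has $H^1$ norm at most $C\delta$. By \eqref{BS}, $|y_k|\le C$. Hence \eqref{Wbounds} bounds the $L^6$ norm of the sum of the correctors by $C(a^3\e^{-3})^{1/6}=C\delta^{1/2}$.
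\end{proof}

\begin{corollary}\label{cor:stokes}
For every $\alpha>1$, $v_0\in L^2(\Om)^3$ and $f\in L^1(S;L^2(\Om)^3)$,
\[
\|\Sc_\e(v_0,f)-\Sc_{\rho_\e}(v_0,f)\|_{L^2(\Om_T)}\le C\delta_\e\bigl(\|v_0\|+\|f\|_{L^1L^2}\bigr).
\]
\end{corollary}
\begin{proof}
Extend $(e^{-tA_\e}P_\e-e^{-tA_\rho}P)v_0$ by zero to $t<0$. Its Fourier transform is $(\sR_\e(\tau)-\sR(\tau))v_0$. The square of the right side of \eqref{res} has integral at most $C(\delta^2+a^2|\log a|)\le C\delta^2$. Plancherel's theorem proves the case $f=0$. The general case follows from Minkowski's inequality in Duhamel's formula.
\end{proof}

\subsection{The Neumann Laplacian}
For $g\in H^{-1}(\Om)$ define $E^*g\in H^{-1}(\Op)$ by $\langle E^*g,\psi\rangle=\langle g,E\psi\rangle$.

\begin{lemma}\label{lem:neumann}
For $y\in D(L)$ and $\psi\in D(L_\e)$,
\begin{equation}\label{holes}
\|y\|_{H^1(N)}\le C\delta_\e\|Ly\|,\qquad\|E\psi\|_{H^1(\Os)}\le C\delta_\e\|L_\e\psi\| .
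\end{equation}
Let $g\in L^2(S;H^{-1}(\Om))$, and let $\partial_t\phi+L^2\phi=g$ and $\partial_t\Phi+L_\e^2\Phi=E^*g$, both with initial value $\phi_0$. Then
\begin{equation}\label{linCH}
\|L_\e\Phi-L\phi\|_{L^2(S\times\Op)}+\|\Phi-\phi\|_{L^2(S;H^1(\Op))}\le C\delta_\e\bigl(\|\phi_0\|_{H^1}+\|g\|_{L^2H^{-1}}\bigr).
\end{equation}
\end{lemma}
\begin{proof}
The first bound in \eqref{holes} follows from \eqref{small} with $\ell=r_0\e$ and the interior $H^2$ estimate on the balls $B_{4\ell}(x_k)$. For $w\in H^1(\Op)$, testing $Ly$ with $Ew$ then gives
\[
\bigl|(y,w)_{H^1(\Op)}-(Ly,w)\bigr|=\Bigl|(y,Ew)_{H^1(\Os)}-\int_{\Os}Ly\,Ew\Bigr|\le C\delta\|Ly\|\|w\|_{H^1}.
\]
Let $\zeta^2\in i\R$ and $h\in L^2(\Om)$. Put $y=(L+\zeta)^{-1}h$ and $y_\e=(L_\e+\zeta)^{-1}(h|_{\Op})$. The form of $L_\e+\zeta$ has modulus at least $c(\|w\|_{H^1}^2+|\zeta|\|w\|^2)$ on the diagonal. Therefore
\begin{equation}\label{neures}
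\|y_\e-y\|_{H^1(\Op)}+|\zeta|^{1/2}\|y_\e-y\|\le C\delta\|Ly\|\le C\delta\|h\| .
\end{equation}
By \eqref{ext} and the first bound in \eqref{holes}, we also have $\|Ey_\e-y\|_{H^1(\Om)}\le C\delta\|h\|$. With $\zeta=0$ and $h=\overline{L_\e\psi}$, this proves the second bound in \eqref{holes}. Taking $h=0$ on $\Os$ and transposing, we get, for $g_1\in H^{-1}(\Om)$,
\begin{equation}\label{neudual}
\|(L_\e+\zeta)^{-1}E^*g_1-(L+\zeta)^{-1}g_1\|_{L^2(\Op)}\le C\delta\|g_1\|_{H^{-1}} .
\end{equation}

Extend $g$ by zero outside $S$, solve both equations on $(0,\infty)$, and extend the solutions by zero to $t<0$. The Fourier transform in time gives
\[
\widehat{L\phi}(\tau)=\frac12\sum_{\zeta^2=-i\tau}(L+\zeta)^{-1}\bigl(\phi_0+\hat g(\tau)\bigr),
\]
and the analogous formula for $L_\e\Phi$. By \eqref{neures} and \eqref{neudual},
\[
\|\widehat{L_\e\Phi}-\widehat{L\phi}\|\le C\delta\bigl(|\tau|^{-1/4}\|L(L+|\tau|^{1/2})^{-1}\phi_0\|+\|\hat g\|_{H^{-1}}\bigr).
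\]
For $s>0$ we have $\int_\R|\tau|^{-1/2}s^2(s+|\tau|^{1/2})^{-2}d\tau=4s$. The spectral theorem and Plancherel's theorem now bound the first term in \eqref{linCH}. Finally, \eqref{neures} with $\zeta=0$ and $h=L\phi$ gives $\|\Phi-\phi\|_{H^1(\Op)}\le\|L_\e\Phi-L\phi\|+C\delta\|L\phi\|$, which bounds the second term.
\end{proof}

\section{The homogenized system}\label{sec:hom}

\subsection{Proof of Theorem \ref{thm:state}}
Let $\mathsf e$ denote the bracket in the asserted estimate. In case (B) we start from $\Rey_*\le\Rey_1(K)$.

\step{Step 1: Comparison fields.}
By Lemma \ref{lem:apriori}, equations \eqref{w2} and \eqref{w3} can be written as $\partial_t\phi+L^2\phi=g$, where
\[
\langle g,\psi\rangle=(g',\nabla\psi)+(g'',\psi),\qquad g'=\nabla(2\phi-F'(\phi))+\phi u,\qquad g''=\phi-G(\phi).
\]
Both $g'$ and $g''$ are bounded in $L^2(\Om_T)$. Likewise $\partial_t\phi^\e+L_\e^2\phi^\e=g^\e$, with the same formulas on $\Op$. Let $\Phi$ be the function associated with $g$ in Lemma \ref{lem:neumann}.

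In cases (A) and (B), the force $f=\theta-\lambda\phi\nabla\mu-\Rey\,(u\cdot\nabla)u$ is bounded in $L^{3/2}L^2$, by Lemmas \ref{lem:apriori} and \ref{lem:reg}, and $u=\Sc_\rho(u_0,f)$. Set
\[
U=\Sc_\e\bigl(\overline{u_0^\e},f+\overline{\theta^\e}-\theta\bigr).
\]
By Duhamel's formula, $\Sc_{\rho_\e}$ and $\Sc_\rho$ differ by at most $C|\rho_\e-\rho|$ on these data. So Corollary \ref{cor:stokes} gives $\|U-u\|_{L^2L^2}\le C\mathsf e$. In case (C) set $U=u^\e$. The same bound then follows from \eqref{poinc}.

On $\Op$ put
\[
v=u^\e-U,\qquad w=U-u,\qquad\psi=\phi^\e-\Phi,\qquad\varphi=\phi^\e-\phi .
\]
Then $v(0)=0$ and $\psi(0)=0$. The function
\[
r=\|w\|+\|\Phi-\phi\|_{H^1}+\|L_\e\Phi-L\phi\|+\delta(\|g'\|+\|g''\|)
\]
satisfies $\|r\|_{L^2(S)}\le C\mathsf e$. Define
\[
\mathcal Y=(v,A_\e^{-1}v)+\|\psi\|^2,\qquad\mathcal D=\|v\|^2+\|L_\e\psi\|^2 .
\]
The $L^\infty L^6$ bounds on the phases give $\|F'(\phi^\e)-F'(\phi)\|\le C\|\varphi\|_{H^1}$. Since $\|\psi\|_{H^1}^2=(\psi,L_\e\psi)$, we have
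\begin{equation}\label{dict}
\begin{gathered}
\|\psi\|_{H^1}\le(\mathcal Y\mathcal D)^{1/4},\qquad\|\varphi\|_{H^1}\le(\mathcal Y\mathcal D)^{1/4}+r,\\
\|u^\e-u\|+\|\varphi\|_{H^1}+\|\mu^\e-\mu\|\le C(\mathcal D^{1/2}+r).
\end{gathered}
\end{equation}

\step{Step 2: The phase.}
Testing $\partial_t\psi+L_\e^2\psi=g^\e-E^*g$ with $\psi$ gives
\begin{align*}
\frac12\frac d{dt}\|\psi\|^2+\|L_\e\psi\|^2={}&\bigl(2\varphi-F'(\phi^\e)+F'(\phi),(L_\e-1)\psi\bigr)+\bigl(\varphi-G(\phi^\e)+G(\phi),\psi\bigr)\\
&+\bigl(\phi^\e(u^\e-u)+\varphi u,\nabla\psi\bigr)-\int_{\Os}(g'\cdot\nabla E\psi+g''E\psi).
\end{align*}
By \eqref{holes}, the last integral is at most $Cr\mathcal D^{1/2}$ in modulus. By \eqref{dict}, the whole right side is at most
\begin{equation}\label{phase}
C\bigl((\mathcal Y\mathcal D)^{1/4}+r\bigr)\mathcal D^{1/2}+C\bigl(\|\phi^\e\|_\infty+\|u\|_3\bigr)(\mathcal D^{1/2}+r)(\mathcal Y\mathcal D)^{1/4}.
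\end{equation}

\step{Step 3: The velocity.}
In cases (A) and (B) we have $\partial_tv+A_\e v=\sk+\sn$ in $L^1V_\e'$, where
\[
\langle\sk,z\rangle=-\lambda(\phi^\e\nabla\mu^\e-\phi\nabla\mu,z),\qquad\langle\sn,z\rangle=\Rey_\e(u^\e\otimes u^\e,\nabla z)+\Rey\,((u\cdot\nabla)u,z).
\]
In case (C) we have $v=0$, and we put $\sk=\sn=0$. Since $z\in V_\e$ is solenoidal and tangent to the boundary,
\[
(\phi^\e\nabla\mu^\e-\phi\nabla\mu,z)=-(\mu^\e-\mu,z\cdot\nabla\phi^\e)+(\varphi\nabla\mu,z).
\]
Lemma \ref{lem:agmon} and \eqref{dict} yield
\begin{equation}\label{cap}
\|\sk\|_{V_\e'}\le C\bigl(\|L_\e\phi^\e\|+\|\nabla\mu\|\bigr)(\mathcal D^{1/2}+r).
\end{equation}
The expression $(v,A_\e^{-1}v)^{1/2}$ is a Hilbert norm on $V_\e'$, uniformly equivalent to the dual norm. As $v\in W^{1,1}(S;V_\e')$, we may test with $A_\e^{-1}v$:
\[
\frac12\frac d{dt}(v,A_\e^{-1}v)+\|v\|^2\le C\bigl(\|\sk\|_{V_\e'}+\|\sn\|_{V_\e'}\bigr)\mathcal Y^{1/2}.
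\]
Add the result of Step 2, and apply Young's inequality to \eqref{phase} and \eqref{cap}. This gives
\begin{gather*}
\mathcal Y'+\mathcal D\le\kappa\mathcal Y+Cr^2+C\|\sn\|_{V_\e'}\mathcal Y^{1/2},\\
\kappa=C\bigl(1+\|\phi^\e\|_\infty^4+\|u\|_3^4+\|L_\e\phi^\e\|^2+\|\nabla\mu\|^2\bigr).
\end{gather*}
By Lemma \ref{lem:apriori}, $\|\kappa\|_{L^1(S)}\le C$. Gr\"onwall's inequality gives $\sup\mathcal Y+\int_S\mathcal D\le C(\mathsf e+\|\sn\|_{L^1V_\e'})^2$. By \eqref{dict} and \eqref{cap},
\begin{equation}\label{stab}
\mathsf d_\e+\|\sk\|_{L^1V_\e'}\le C\bigl(\mathsf e+\|\sn\|_{L^1V_\e'}\bigr).
\end{equation}
This settles case (C). It also settles case (A), where $\|\sn\|_{L^1V_\e'}\le\Rey_\e\|u^\e\|^2_{L^2L^4}\le C\Rey_\e$.

\step{Step 4: The convective term in case (B).}
By Lemma \ref{lem:reg}, the fields $u^\e$, $U$ and $u$ are bounded in $L^6H^1$, and $u$ is bounded in $L^2L^\infty$. Moreover $b=\|A_\e U\|+\|A_{\rho_\e}u\|$ is bounded in $L^{3/2}(S)$. For $z\in V_\e$, integration by parts on $\Om$ gives
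\[
\int_{\Op}\bigl((u\cdot\nabla)u\cdot z+u\otimes u:\nabla z\bigr)=-\int_{\Os}\bigl((u\cdot\nabla)u\cdot\tilde z+u\otimes u:\nabla\tilde z\bigr).
\]
By \eqref{small}, the right side is at most $C\delta\|u\|_\infty\|\nabla u\|\|z\|_{V_\e}$ in modulus. We also have
\[
u^\e\otimes u^\e-u\otimes u=v\otimes u^\e+U\otimes v+w\otimes u+u\otimes w+w\otimes w .
\]
Hence
\begin{equation}\label{conv}
\|\sn\|_{L^1V_\e'}\le C\mathsf e+C\Rey\,\|v\|_{L^{6/5}L^3}+C\|w\|^2_{L^2L^4}.
\end{equation}
To bound the last term, let $u_*=\sR_\e(0)A_{\rho_\e}u$. Proposition \ref{prop:res} gives $\|u_*-u\|\le C\delta b$ and $\|u_*-u\|_6^2\le C\delta b^2$ on $\Op$. In addition,
\[
\|U-u_*\|_6^2\le C\bigl(A_\e(U-u_*),U-u_*\bigr)\le Cb(\|w\|+\delta b).
\]
Thus $\|w\|_6^2\le Cb(\|w\|+\delta b)$, and
\[
\|w\|_4^2\le\|w\|^{1/2}\|w\|_6^{3/2}\le C\bigl(\|w\|b^{1/2}+\delta^{1/2}\|w\|^{1/2}b\bigr)\|w\|_6^{1/2}.
\]
Apply H\"older's inequality in time, noting that $\frac12+\frac13+\frac1{12}<1$ and $\frac14+\frac23+\frac1{12}=1$. The result is
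\[
\|w\|_{L^2L^4}^2\le C(\|w\|_{L^2L^2}+\delta)\le C\mathsf e .
\]
Finally, \eqref{smooth} and \eqref{stab} give
\[
\|v\|_{L^{6/5}L^3}\le C\|\sk+\sn\|_{L^1V_\e'}\le C\bigl(\mathsf e+\|\sn\|_{L^1V_\e'}\bigr).
\]
All constants are uniform for Reynolds numbers at most $\Rey_1(K)$. We may therefore choose $\Rey_*(K)$ so small that the resulting term $C\Rey\,\|\sn\|_{L^1V_\e'}$ in \eqref{conv} is absorbed. Then $\|\sn\|_{L^1V_\e'}\le C\mathsf e$, and \eqref{stab} completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:sharp}}
If $\theta^\e$ is the restriction of $\theta$, then $\|\overline{\theta^\e}-\theta\|_{L^2V'}\le C\delta$ by \eqref{small}. The linear energy estimate gives
\begin{equation}\label{restr}
\bigl\|\Sc_\rho\bigl(\overline{u_0^\e}-u_0,\overline{\theta^\e}-\theta\bigr)\bigr\|_{L^2(\Om_T)}\le C\bigl(\|\overline{u_0^\e}-u_0\|+\delta\bigr).
\end{equation}
Under the present hypotheses, the preceding proof thus yields
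\begin{equation}\label{allsmall}
\mathsf d_\e+\|\sk\|_{L^1V_\e'}+\|\sn\|_{L^1V_\e'}\le C\delta .
\end{equation}
This contains the upper bound.

For the lower bound, recall that $\rho=\rho_\e\le1$, so $\partial_tu$ is bounded in $L^{4/3}V'$. Fix a nonnegative $\chi\in C_c^\infty(S)$ with integral one, and put $y=\int_S\chi u$ and $z=\int_S\chi u^\e$. Since $u_0\ne0$, we can take the support of $\chi$ so close to $0$ that $\|y\|\ge c$ for all $\e$. Also $\|y\|_{H^1}\le C$.

Let $\xi_k$ be the mean of $y$ on the cell $Y_k$, and let $\ell=r_0\e$. Define
\[
\zeta=\sum_k(\Cc_{2\ell}\xi_k)(\cdot-x_k)\in V,\qquad\zeta^\sharp=\zeta-\sum_kW_{\xi_k}(\cdot-x_k)\in V_\e .
\]
Then $\|\nabla^j\zeta\|\le C\e^{-j}$ for $j\le2$, $\|\overline{\zeta^\sharp}-\zeta\|\le C\delta$ and $\|\zeta^\sharp\|_{V_\e}\le C/\e$. Test $\partial_tu^\e+A_\e u^\e=f+\sk+\sn$ with $\chi\zeta^\sharp$, and test $\partial_tu+A_\rho u=f$ with $\chi\zeta$. Subtracting and using \eqref{allsmall} and \eqref{small}, we get
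\[
|\fa_\e(z,\zeta^\sharp)-\fa_\rho(y,\zeta)|\le C\delta/\e=C\rho\e .
\]
Since $\zeta$ is constant near each obstacle, \eqref{Fid} shows that
\[
\fa_\e(z,\zeta^\sharp)-\fa_\rho(y,\zeta)=-\nu(z-y,\Delta\zeta)+\sum_k\int\sF_k\xi_k\cdot z-\rho(My,\zeta).
\]
On each cell $\zeta$ is solenoidal and compactly supported, so it has mean zero. Hence $|(My,\zeta)|\le C\e$. By \eqref{moments} and Poincar\'e's inequality, the sum equals $\rho(My,y)+O(\rho\e+\rho\|z-y\|)$. Therefore
\[
c\rho\le\rho(My,y)\le C\e^{-2}\|z-y\|+C\rho\e .
\]
For small $\e$ this gives $\|u^\e-u\|_{L^2(S\times\Op)}\ge c\|z-y\|\ge c\rho\e^2=c\delta$.\qed

\section{Proofs of the results on the control problems}\label{sec:ocp}

Let $I^\e$ and $I$ be the sums of the two tracking terms in $J^\e$ and $J$. For an effective state, \eqref{small}, \eqref{holes} and Lemma \ref{lem:apriori} give
\[
\|u\|_{L^2(S\times\Os)}+\|\phi\|_{L^2(S;H^1(\Os))}\le C\delta .
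\]
Expanding the squares, we obtain, for admissible quadruples with controls of norm at most $K$,
\begin{equation}\label{track}
|I^\e(\Xi^\e)+t_\e-I(\Xi)|\le C(\mathsf d_\e+\delta).
\end{equation}

\subsection{Proofs of Theorem \ref{thm:value} and Proposition \ref{prop:example}}
\begin{proof}[Proof of Theorem \ref{thm:value}]
Both infima may be taken over controls of norm at most $K_0$. Let $\Xi\in\Ac(\rho,\Rey)$ have such a control $\theta$, and let $\Xi^\e\in\Ac^\e$ be any quadruple with control $\theta|_{S\times\Op}$. Theorem \ref{thm:state} and \eqref{restr} give $\mathsf d_\e\le C\mathsf e_\e$. Restriction does not increase the norm of the control, so \eqref{track} yields
\[
J^\e(\Xi^\e)+t_\e\le J(\Xi)+C\mathsf e_\e .
\]
Conversely, given $\Xi^\e$, choose $\Xi$ with control $\overline{\theta^\e}$. The same argument gives $J(\Xi)\le J^\e(\Xi^\e)+t_\e+C\mathsf e_\e$. Both assertions follow from these two inequalities.
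\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:example}]
By rotational symmetry, $M=m_0\mathrm{Id}$ with $m_0>0$. Testing \eqref{w2} with $\phi$ and using \eqref{lap} gives
\[
\tfrac12\tfrac d{dt}\|\phi\|^2\le\|\nabla\phi\|^2-\|\Delta\phi\|^2\le\tfrac14\|\phi\|^2 .
\]
Thus $\phi=\mu=0$ for every control. The effective problem with $\Rey=0$ is then linear-quadratic, and it decouples in an eigenbasis of $A_0$. If $A_0u_0=\gamma u_0$, its value is $\m(\rho,0)=\frac12\|u_0\|^2\pi_\rho(T)$, where $\pi_\rho$ solves the scalar Riccati equation
\[
\pi_\rho'=1-2(\gamma+m_0\rho)\pi_\rho-\pi_\rho^2/\beta,\qquad\pi_\rho(0)=0 .
\]
We have $\pi_\rho>0$ for $t>0$. The derivative $\partial_\rho\pi_\rho$ solves a linear equation with zero initial value and forcing $-2m_0\pi_\rho$, so it is negative at $T$. Hence $\rho\mapsto\m(\rho,0)$ is smooth and has a negative derivative. Theorem \ref{thm:value} gives $\m_\e=\m(\rho_\e,0)+O(\e^2\rho_\e)$, and both claims follow.
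\end{proof}

\subsection{Proofs of Theorems \ref{thm:gamma} and \ref{thm:ocp}}
\begin{proof}[Proof of Theorem \ref{thm:gamma}]
Let $\Xi^\e\in\Ac^\e$ satisfy $\overline{\theta^\e}\rightharpoonup\theta$ in $L^2(\Om_T)^3$, and let $\Xi\in\Ac$ be any quadruple with control $\theta$. We claim that
\begin{equation}\label{claim}
\Xi^\e\oc\Xi\qquad\text{and}\qquad I^\e(\Xi^\e)\to I(\Xi).
\end{equation}
For $\rho_0<\infty$, the operator $\Sc_{\rho_0}(0,\cdot)$ is compact on $L^2(\Om_T)^3$ by the Aubin--Lions lemma. Hence Theorem \ref{thm:state} with $(\rho,\Rey)=(\rho_0,\Rey_0)$ gives $\mathsf d_\e\to0$. Here (H1), (H2), (H3) correspond to the cases (A), (B), (C). The second part of \eqref{claim} now follows from \eqref{track}.

Since $|\Os|\to0$, the zero extensions of $u^\e$, $\phi^\e$, $\nabla\phi^\e$ and $\mu^\e$ converge strongly in $L^2(\Om_T)$. The functions $Eu^\e$ and $E\mu^\e$ are bounded in $L^2H^1$, and by \eqref{small} they converge to $u$ and $\mu$ in $L^2(\Om_T)$. So their gradients converge weakly, and this remains true after multiplication by the indicator of $\Op$.

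Next, $\overline{\phi^\e}-\phi$ is bounded in $H^1(S;H^{-1}(\Om))$ and tends to zero in $L^2H^{-1}$. It therefore tends to zero in $C([0,T];H^{-1}(\Om))$. The function $E\phi^\e$ is bounded in $L^\infty H^1$ and lies within $C\delta$ of $\overline{\phi^\e}$ in $L^\infty L^2$. Interpolating $E\phi^\e-\phi$ between $H^{-1}$ and $H^1$ gives $\overline{\phi^\e}\to\phi$ in $C([0,T];L^2(\Om))$. This proves \eqref{claim}.

Bounded costs give bounded controls, so (i) follows from weak compactness and \eqref{claim}. For (ii) we may assume that the lower limit is finite, and pass to a subsequence of admissible quadruples that realizes it. By (i) and uniqueness of limits, $\Xi\in\Ac$. We conclude with \eqref{claim} and weak lower semicontinuity of the norm of the control. In (iii) the controls converge strongly, so \eqref{claim} gives both statements.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ocp}]
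Theorem \ref{thm:value} gives $\m_\e\to\m$. If $J^\e(\Xi^\e)-\m_\e\to0$, the controls eventually have norm at most $K_0$. By Theorem \ref{thm:gamma}(i) and (ii), convergent subsequences exist, and every limit $\Xi$ belongs to $\Ac$ and satisfies $J(\Xi)\le\m$. Thus $\Xi$ is optimal. Along such a subsequence, $J^\e(\Xi^\e)\to J(\Xi)$, and $I^\e(\Xi^\e)\to I(\Xi)$ by \eqref{claim}. The norms of the controls therefore converge, and their weak convergence is strong.
\end{proof}

\end{document}
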